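# How Much Can a Proxy Distribution Improve Adversarial Robustness? Minimax Limits of Wasserstein Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Sehwag et al. (2022) justify robust training on synthetic data by a bound in the conditional Wasserstein distance. They also propose a metric, ARC, as a surrogate that can be computed from samples. We determine the statistical limits of both ideas for binary classification under $\ell_\infty$ attacks, with data on a known set of covering dimension $k\ge2$ in $[0,1]^m$.

A learner receives $n$ real samples and a proxy distribution within distance $w$. It outputs a classifier for each attack radius, and we average its excess robust error over radii. For fixed $m\ge k+1$, the minimax rate up to logarithmic factors is
$$\min\{\sqrt w,\ (w/n)^{1/(k+2)},\ n^{-1/(k+1/2)}\}.$$
In the middle regime, combining the two sources is polynomially better than using either alone. When $m/\log n\to\infty$ this regime disappears, and the rate is $\min\{\sqrt w,n^{-1/(k+1)}\}$ up to a factor $n^{o(1)}$. In the same two settings, the minimax exponents for estimating ARC are $1/(k+1/2)$ and $1/(k+1)$. Thus ARC is strictly harder to estimate than the Wasserstein distance, whose exponent is $1/k$.

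## 1 Introduction

Samples from generative models substantially improve adversarial training. To explain this, Sehwag et al. (2022) prove that the average distance to an adversarial example changes by at most $w$ between two distributions at conditional Wasserstein distance $w$. That theorem concerns one classifier. Their training method, PORT, mixes real and synthetic data and tunes a classifier to a given attack radius. Their metric ARC likewise uses a separate discriminator at each radius. We ask what can be guaranteed in this setting, for binary labels, $\ell_\infty$ attacks and data on a known $k$-dimensional set.

*Q.1 How much robust accuracy does a Wasserstein guarantee provide?* With the proxy alone, the best possible excess robust error, averaged over radii, has order $\sqrt w$. With $n$ real samples, a proxy improves the minimax exponent only if $w\ll n^{-3/(2k+1)}$. This is polynomially smaller than $n^{-1/k}$, the worst-case accuracy to which the distribution can be learned from those samples.

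*Q.2 Can real and synthetic data together beat both sources?* The answer depends on the ambient dimension. If it is fixed and exceeds $k$, a combination gains a polynomial factor over a range of $w$ that we identify. If it grows faster than $\log n$, no method gains a polynomial factor over the better source in the worst case.

*Q.3 Is ARC easier to estimate than the Wasserstein distance?* In the worst case it is harder. The cost is half an extra dimension when the ambient dimension is fixed and exceeds $k$, and one extra dimension when it grows faster than $\log n$.

**Contributions.** In the setting above, we prove the following.

- We find the minimax rate for robust learning from real data and a proxy in fixed ambient dimension, up to logarithms (Theorem 1).
- We use Behrend's progression-free sets to show that high ambient dimension removes any polynomial benefit of combining them (Theorem 2).
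- We find the minimax exponents for estimating ARC in both regimes (Theorem 3).

## 2 Limits of proxy distributions in robust training

**Notation.** The input space is $\mathcal X=[0,1]^m$ with the $\ell_\infty$ distance, and $\mathcal Y=\{0,1\}$. Throughout, $k\ge2$ is an integer. A compact set $\Omega\subseteq\mathcal X$ is *$k$-dimensional* if, for every $r\in(0,1]$, it can be covered by at most $(2/r)^k$ sets of diameter at most $r$. No smoothness is assumed.

For a labeled distribution $D$ and a Borel classifier $h$, let
$$\mathsf{Racc}_\epsilon(h,D)=\Pr_{(x,y)\gets D}[h(x')=y\text{ for all }x'\in\mathcal X\text{ with }\|x'-x\|\le\epsilon],$$
and let $\mathsf{Racc}^*_\epsilon(D)$ be the supremum over $h$. For $D,\tilde D$ with equal label probabilities, the conditional Wasserstein distance is $\mathsf{cwd}(D,\tilde D)=\mathbb E_y\,W_1(D|y,\tilde D|y)$.

### 2.1 Understanding the transfer of robust accuracy

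At a prescribed radius, optimal robust accuracy is discontinuous in the distribution: consider two oppositely labeled atoms at distance exactly $2\epsilon$. We therefore integrate over radii, as ARC does. Radii above $1/2$ can be ignored, since a constant classifier is then optimal.

**Definition 1 (Regret).** For a family of classifiers $(h_\epsilon)$, let
$$\mathsf{Reg}((h_\epsilon),D)=\int_0^{1/2}\big(\mathsf{Racc}^*_\epsilon(D)-\mathsf{Racc}_\epsilon(h_\epsilon,D)\big)\,d\epsilon .$$
The minimax regret is
$$\mathsf{Reg}^*(n,w)=\sup_{\Omega,\tilde D}\ \inf_L\ \sup_{D:\ \mathsf{cwd}(D,\tilde D)\le w}\ \mathbb E_{\mathcal S\sim D^n}\,\mathsf{Reg}(L(\mathcal S),D).$$
Here $\Omega$ is $k$-dimensional and both distributions are supported on $\Omega\times\mathcal Y$. The learner $L$ may be randomized and knows $\Omega$, $\tilde D$ and $w$.

Knowing $\tilde D$ amounts to having unlimited synthetic data. When $w=1$, the proxy reveals only the label probabilities.

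**Theorem 1 (Low ambient dimension).** *Let*
$$\Psi_1=\min\{\sqrt w,\ (w/n)^{1/(k+2)},\ n^{-1/(k+1/2)}\}.$$
*There are $c,C>0$ depending only on $k$ such that, for all $m\ge k+1$, $n\ge2$ and $w\in(0,1]$,*
$$c\,\Psi_1\le\mathsf{Reg}^*(n,w)\le(C\log n)^{m+3}\,\Psi_1 .$$
*Without real samples, $c\sqrt w\le\mathsf{Reg}^*(0,w)\le5\sqrt w$.*

For fixed $m$, this gives three regimes.

| Accuracy of the proxy | Rate, up to logarithms | Data used |
|---|---|---|
| $w\le n^{-2/k}$ | $\sqrt w$ | synthetic |
| $n^{-2/k}\le w\le n^{-3/(2k+1)}$ | $(w/n)^{1/(k+2)}$ | both |
| $w\ge n^{-3/(2k+1)}$ | $n^{-1/(k+1/2)}$ | real |

**Why combining helps.** Two points of opposite labels conflict if their perturbation balls intersect. We group conflicts into tubes, each of which can be resolved by one threshold. Few tubes contain many points, so their thresholds can be learned from real data. A given point takes part in conflicts of the other tubes at only a small fraction of radii, so errors in the proxy rarely matter there. Our learner uses synthetic data on the points involved in these latter conflicts, and real data elsewhere.

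### 2.2 Does combining still help in high dimension?

**Theorem 2 (High ambient dimension).** *Let $\Psi_2=\min\{\sqrt w,n^{-1/(k+1)}\}$. For each $\eta>0$ there are $c,C>0$ depending only on $k,\eta$ such that, for all $n\ge2$, $w\in(0,1]$ and $m\ge C\log n$,*
$$c\,n^{-\eta}\,\Psi_2\le\mathsf{Reg}^*(n,w)\le C(\log n)\,\Psi_2 .$$
*The upper bound holds for every $m$.*

The factor in Theorem 1 is $n^{o(1)}$ when $m=o(\log n/\log\log n)$. The two theorems therefore locate the transition up to a factor of about $\log\log n$ in the ambient dimension.

### 2.3 Can robust discriminators replace the Wasserstein distance?

For unlabeled distributions $\mu,\nu$, let $D_{\mu,\nu}$ have equally likely labels, with class conditionals $\mu$ and $\nu$. The metric of Sehwag et al. is
$$\mathsf{ARC}(\mu,\nu)=\int_0^{1/2}\big(\mathsf{Racc}^*_\epsilon(D_{\mu,\nu})-\tfrac12\big)\,d\epsilon .$$
Let $\mathsf{Err}(n)=\sup_\Omega\inf_{\hat A}\sup_{\mu,\nu}\mathbb E|\hat A-\mathsf{ARC}(\mu,\nu)|$. Here $\mu,\nu$ are supported on the $k$-dimensional set $\Omega$, and $\hat A$ sees $n$ samples from each.

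**Theorem 3 (Estimating ARC).** *For each $\eta>0$ there is $C=C(k,\eta)$ such that the following hold for $n\ge C$.*

*(a) If $m\ge k+1$, then $n^{-1/(k+1/2)-\eta}\le\mathsf{Err}(n)\le(C\log n)^{m+3}\,n^{-1/(k+1/2)}$.*

*(b) If $m\ge C\log n$, then $n^{-1/(k+1)-\eta}\le\mathsf{Err}(n)\le C(\log n)\,n^{-1/(k+1)}$.*

*Both lower bounds hold even if $\nu$ is known exactly.*

In contrast, the empirical Wasserstein distance estimates $W_1(\mu,\nu)$ with error $O(n^{-1/k})$ in every ambient dimension, with an extra logarithm when $k=2$ (Dudley, 1969; Weed & Bach, 2019). All proofs are in Appendix A.

## 3 Related work

**Transfer of adversarial robustness.** The closest work is Sehwag et al. (2022), who give the linear bound for average robustness and prove $4\,\mathsf{ARC}\le\mathsf{cwd}$. Bhagoji et al. (2019) and Pydi & Jog (2020) express optimal robust accuracy through optimal transport. Yam & Lau (2026) study the robust accuracy of a given classifier under transport and reweighting. We know of no earlier minimax rates for the two problems defined above.

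**Statistical rates for robust learning.** Hanneke & Shaeiri (2026) obtain optimal rates for VC classes, and Zhang et al. (2026) obtain minimax rates under smoothness and margin conditions. We compete with all classifiers and impose neither condition. Kim & Kwon (2026) control generalization by the Wasserstein distance when the hard attack budget is replaced by a regular cost. Our lower bounds show that a hard budget gives a slower rate, even after averaging over radii.

**Techniques.** Keeping a heaviest conflict-free subset is adversarial pruning (Yang et al., 2020). Averaging over radii to stabilize the optimal error appears in Bhattacharjee et al. (2023). Our upper bounds also use localized chaining (Massart & Nédélec, 2006), containers for independent sets (Kleitman & Winston, 1982) and randomly shifted grids (Indyk & Thaper, 2003).

The lower bounds use moment matching (Lepski et al., 1999) and the induced matchings that Ruzsa & Szemerédi (1978) derived from Behrend (1946). Isolating one induced matching with auxiliary vertices is familiar from streaming lower bounds (Goel et al., 2012). The new ingredients are the tube decomposition and two constructions that present many matchings, one radius after another, within a $k$-dimensional set.

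## 4 Discussion and broader outlook

These are worst-case results, and they are consistent with the observed benefits of synthetic data. They show that a Wasserstein guarantee at the scale $n^{-1/k}$ cannot by itself account for those benefits. Our upper bounds use unrestricted classifiers and a known set $\Omega$, and we make no claim about neural network training. We leave open the exact logarithmic factors, the transition window in $m$, and the rates for $\ell_2$ attacks.

## Appendix A: Theoretical results

Sections A.1–A.3 prove the upper bounds, and Sections A.4–A.6 prove the lower bounds.

A *conflict at threshold $t$* is a pair of labeled points $(a,0),(b,1)$ with $\|a-b\|\le t$. A labeled set $S$ is *$t$-separated* if it contains no such pair. We write $S^y$ for its points of label $y$.

The points on which a classifier is robustly correct at radius $t/2$ form a $t$-separated set, because the midpoint of a conflict lies in both balls. Conversely, let $S$ be finite and $t$-separated. The classifier $h_{S,t}$ that predicts $0$ exactly within distance $t/2$ of $S^0$ is robustly correct on $S$ at radius $t/2$.

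### A.1 A learner that combines real and synthetic data

**Rounding.** Let $s=2^{-J}$ with $J\ge1$. We map $\Omega$ onto a finite subset $G$ of a grid of mesh $2s$, in one of two ways. Both move points by at most $2s$.

- *Net rounding.* Partition $\Omega$ into at most $(2/s)^k$ Borel sets of diameter at most $s$. Send each set to the grid point nearest one of its members.
- *Random rounding.* Shift the grid uniformly at random and send each point to its nearest grid point. Then $|G|\le2^m(2/s)^k$.

For $r\in[s,1]$, the set $G$ has a partition into *cells* of diameter at most $r/2$, whose number is at most
$$(32/r)^k\quad\text{(net rounding)},\qquad 2^m(32/r)^k\quad\text{(random rounding)}.\tag{1}$$
For $r<16s$, use singletons. Otherwise, use the images of a cover of $\Omega$ by sets of diameter at most $r/4$.

Let $P,\tilde P,P_n$ be the rounded real, proxy and empirical distributions. Random rounding separates $x,x'$ with probability at most $m\|x-x'\|/(2s)$, so in that case
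$$\mathbb E\|P-\tilde P\|_1\le mw/s.\tag{2}$$
Let $V(t)$ be the largest $P$-mass of a $t$-separated subset of $G\times\mathcal Y$, and define $V_n$ likewise from $P_n$. Both are nonincreasing and equal $1$ for $t<0$. Moreover,
$$V(2\epsilon+4s)\le\mathsf{Racc}^*_\epsilon(D)\le V(2\epsilon-4s).\tag{3}$$
Let $\mathcal T$ be the set of odd multiples of $s$ in $(0,1)$, and let $\operatorname{avg}_t$ denote the average over $\mathcal T$.

**The learner.** For each $t\in\mathcal T$, fix a set $E_t\subseteq G\times\mathcal Y$ independently of the sample. Let $\hat S_t$ be an inclusion-maximal $t$-separated set maximizing
$$P_n(S\setminus E_t)+\tilde P(S\cap E_t).$$
Put $\xi_t=V(t)-P(\hat S_t)\ge0$. At radius $\epsilon$, output $h_{\hat S_t,t}$ for the least $t\in\mathcal T$ with $t\ge2\epsilon+4s$. This classifier is robustly correct on every point that rounds into $\hat S_t$. By (3), its excess error is at most $V(2\epsilon-4s)-V(2\epsilon+6s)+\xi_t$. The radii with no such $t$ have measure $O(s)$. Integrating gives
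$$\mathsf{Reg}\le O(s)+\operatorname{avg}_t\xi_t.\tag{4}$$

**Lemma 4.** *For $t\in\mathcal T$ and $1\le j\le J$, let $\mathcal K_{t,j}$ be a family of sets chosen independently of the sample. Assume the following, with $\beta\ge1$.*

1. *For each $t$-separated $S$ there is $K\in\mathcal K_{t,j}$ such that $S\setminus E_t\subseteq K\subseteq E_t^c$ and $S\cup K$ is $(t-2^{-j})$-separated.*
2. *$\operatorname{avg}_t\log|\mathcal K_{t,j}|\le H2^{j\beta}$.*
3. *Each labeled point lies in $E_t$ for at most a fraction $\varphi$ of the thresholds.*

*Put $e=J(s+16Hs^{-\beta}/n)$. Then*
$$\operatorname{avg}_t\mathbb E\xi_t\le2e+2\varphi\|P-\tilde P\|_1 .$$
*If all $E_t$ are empty, then also $0\le\operatorname{avg}_t\mathbb E[V_n(t)-V(t)]\le e$.*

*Proof.* Let $f$ take values in $\{-1,0,1\}$ and let $0<\lambda\le1$. The inequality $\exp(x)\le1+x+x^2$ for $|x|\le1$ gives
$$\mathbb E\exp\big(\lambda n(P_n-P)f-\lambda^2nP|f|\big)\le1.$$
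Sum over a finite class $\mathcal F$ and apply Jensen's inequality. Every sample-dependent $\hat f\in\mathcal F$ then satisfies
$$\mathbb E(P_n-P)\hat f\le\lambda\,\mathbb EP|\hat f|+\frac{\log|\mathcal F|}{\lambda n}.\tag{5}$$

Fix $t$, and let $K_j$ be the set given by assumption 1 for $\hat S_t$. Put $K_0=E_t^c$ and $\mathcal K_{t,0}=\{K_0\}$. This choice also satisfies assumption 1, since $t<1$.

Distances in $G$ are multiples of $2s$, so a $(t-s)$-separated set is $t$-separated. Maximality therefore gives $K_J=\hat S_t\setminus E_t$. Writing $\omega_j(t)=V(t-2^{-j})-V(t)$, we have $K_J\subseteq K_j$ and
$$P(K_j\setminus K_J)=P(\hat S_t\cup K_j)-P(\hat S_t)\le\omega_j(t)+\xi_t .$$
Hence $P(K_j\triangle K_{j-1})\le2\omega_{j-1}(t)+2\xi_t$.

Apply (5) to $\mathbf 1_{K_j}-\mathbf 1_{K_{j-1}}$ with $\lambda_j=2^{j-J}/8$, and sum over $j$. Since $K_0$ is fixed and $\sum_j2\lambda_j\le1/2$,
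$$\mathbb E(P_n-P)(K_J)\le e_t+\tfrac12\mathbb E\xi_t,\qquad e_t=\sum_{j=1}^J\Big(2\lambda_j\omega_{j-1}(t)+\frac{\log(|\mathcal K_{t,j}||\mathcal K_{t,j-1}|)}{\lambda_jn}\Big).\tag{6}$$
Telescoping gives $\operatorname{avg}_t\omega_{j-1}(t)\le2^{1-j}$. With assumption 2 and $\beta\ge1$, this yields $\operatorname{avg}_te_t\le e$.

Let $S^*$ attain $V(t)$. Comparing the learner's objective at $\hat S_t$ and $S^*$ gives
$$\xi_t\le(P_n-P)(K_J)-(P_n-P)(S^*\setminus E_t)+|P-\tilde P|(E_t).$$
The middle term has mean zero. By (6), $\mathbb E\xi_t\le2e_t+2|P-\tilde P|(E_t)$. Averaging and using assumption 3 proves the first claim.

If $E_t$ is empty, then $V_n(t)-V(t)=(P_n-P)(K_J)-\xi_t$, whose mean is at most $e_t$. Its mean is nonnegative because $V_n(t)\ge P_n(S^*)$. ∎

### A.2 Decomposing conflicts into tubes

Use random rounding and fix the shift. Consider a conflict $(a,b)$ in $G$ at $t\in\mathcal T$. Let $\sigma_i$ be the sign of $b_i-a_i$, taken to be $+1$ at zero, and put
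$$g_i=t-|b_i-a_i|\in[s,t].$$
Let $\rho_i$ be the largest power of two that is at most $g_i$, and let $\rho_0$ be the largest that is at most $t$. The *type* of the conflict is $(\sigma,\rho_0,\dots,\rho_m)$. There are at most $2^mJ^{m+1}$ types.

Let $\iota\ge1$ be the first index minimizing $\rho_i$, and call $\rho=\rho_\iota$ the *scale*. For a power of two $r$, we have $\|a-b\|\le t-r$ exactly when $\rho\ge r$.

For a given type, define a height and sheared coordinates by
$$\zeta_0(x)=\sigma_\iota x_\iota,\qquad\zeta_i(x)=\sigma_ix_i-\zeta_0(x)\quad(1\le i\le m).$$
Note that $\zeta_\iota=0$. A *tube* of this type is a half-open box of the grid with mesh $\rho_i/2$ in $\zeta_i$, for $i\in\{0,\dots,m\}\setminus\{\iota\}$. The tube of a conflict $(a,b)$ is the tube of its type that contains $a$.

**Lemma 5.** *For each $t$, designate some tubes as recorded. Let $E_t$ consist of the labeled endpoints of the conflicts at $t$ whose tube is not recorded. Then assumption 1 of Lemma 4 holds with $\log|\mathcal K_{t,j}|$ at most $J$ times the number of recorded tubes of scale at least $2^{-j}$.*

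*Proof.* We first prove an exchange property. Suppose a conflict $(a,b)$ has tube $\Gamma$, and $a'\in\Gamma$ satisfies $\zeta_0(a')\ge\zeta_0(a)$. Then
$$\sigma_i(a_i'-a_i)\in[-\rho_i/2,\ \rho_i/2+\rho_0/2]\subseteq[-g_i,t].$$
Since $\sigma_i(b_i-a_i)=t-g_i$, it follows that $\sigma_i(b_i-a_i')\in[-t,t]$. So $(a',b)$ is also a conflict.

Now let $S$ be $t$-separated, and let $\mathcal R$ be the set of recorded tubes of scale at least $2^{-j}$. For each $\Gamma\in\mathcal R$, record the largest height in $S^0\cap\Gamma$, or $-\infty$ if this set is empty. Each record has at most $2+1/(8s)\le\exp(J)$ possible values.

Let $A_0$ consist of the points of $G$ whose height is at most the record in every tube of $\mathcal R$ containing them. Let $A_1$ consist of the $b\in G$ for which no conflict $(a,b)$ with $a\in A_0$ has its tube in $\mathcal R$. Clearly $S^0\subseteq A_0$, and the exchange property gives $S^1\subseteq A_1$. The set
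$$K=\big((A_0\times\{0\})\cup(A_1\times\{1\})\big)\setminus E_t$$
is determined by the records.

Suppose $S\cup K$ contains an oppositely labeled pair at distance at most $t-2^{-j}$. This is a conflict of scale at least $2^{-j}$ between $A_0$ and $A_1$, so its tube is not recorded. Both endpoints then lie in $E_t$, and hence in $S$. This is a contradiction. ∎

**Lemma 6.** *Let $\Lambda=5\cdot32^k(52J)^{m+2}$. The assumptions of Lemma 4 can be met with either of the following choices:*

*(a) $\beta=k-\frac12$, $H=\Lambda$, and all $E_t$ empty;*

*(b) $\beta=k-1$, $H=\Lambda/\gamma$ and $\varphi=\Lambda\gamma$, for any $\gamma>0$.*

*Proof.* Fix a type of scale $\rho$, and partition $G$ into cells by (1) with $r=\rho$. For a tube $\Gamma$ of this type, let $n_\Gamma$ count the cells containing an endpoint of a conflict with tube $\Gamma$, at any threshold.

For such a conflict, $|\zeta_0(b)-\zeta_0(a)|<2\rho_0$ and $|\zeta_i(b)-\zeta_i(a)|=|g_\iota-g_i|<2\rho_i$. Within a cell, each $\zeta_i$ varies by at most $2\rho\le2\rho_i$. So the cell of either endpoint confines $\zeta_i(a)$ to an interval of length $6\rho_i$ that depends only on the cell. Each cell is therefore counted for at most $13^m$ tubes, and
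$$\sum_\Gamma n_\Gamma\le26^m(32/\rho)^k.\tag{7}$$
Also $t=\zeta_0(b)-\zeta_0(a)+g_\iota$ with $g_\iota\in[\rho,2\rho)$. The cells of $a$ and $b$ thus confine $t$ to an interval of length $3\rho$, which contains at most a fraction $5\rho$ of $\mathcal T$.

(a) At each $t$, record the tubes of all conflicts at $t$. A tube is recorded for at most a fraction
$$\min\{1,5\rho n_\Gamma^2\}\le3\sqrt\rho\,n_\Gamma$$
of the thresholds. Apply (7), sum over the types of scale at least $2^{-j}$, and use Lemma 5.

(b) Record the tubes with $n_\Gamma\ge\gamma/\rho$. By (7), each type has at most $26^m32^k\rho^{1-k}/\gamma$ of them, which gives $H$. A labeled point is an endpoint for at most $13^m$ tubes of each type. Each unrecorded tube places it in $E_t$ for at most a fraction $5\rho n_\Gamma\le5\gamma$ of the thresholds. Summing gives $\varphi$. ∎

### A.3 Proof of the upper bounds in Theorems 1–3

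**Proxy alone.** Put $\delta=\sqrt w$. By Markov's inequality, an optimal label-preserving coupling moves a point farther than $\delta$ with probability at most $\delta$. Choose a multiple $\epsilon'$ of $\delta$ in $[\epsilon+\delta,\epsilon+2\delta)$. Let $h_\epsilon$ be within $\delta$ of optimal for $\tilde D$ at radius $\epsilon'$. Then
$$\mathsf{Racc}_\epsilon(h_\epsilon,D)\ge\mathsf{Racc}^*_{\epsilon'}(\tilde D)-2\delta\ge\mathsf{Racc}^*_{\epsilon+3\delta}(D)-3\delta .$$
Integration bounds the regret by $5\sqrt w$.

**Real data alone.** Use Lemma 6(a) with $s\asymp n^{-1/(k+1/2)}$. Lemma 4 and (4) bound the regret by $O(J\Lambda s)$.

Alternatively, use net rounding with $E_t$ empty. Let $K$ be the union of the labeled cells that meet $S$, using (1) with $r=2^{-j}$. Lemma 4 applies with $\beta=k$ and $H=2\cdot32^k$. Taking $s\asymp n^{-1/(k+1)}$ gives regret $O(Js)$ for every $m$.

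**Both sources.** We may assume $w\ge n^{-2/k}$, since otherwise $\Psi_1=\sqrt w$. Use Lemma 6(b) with $\gamma=s^2/w$. By Lemma 4, (2) and (4), the expected regret is at most a constant times
$$mJ\Lambda\Big(s+\frac{s^{1-k}}{\gamma n}+\frac{\gamma w}{s}\Big)=mJ\Lambda\Big(2s+\frac{w}{ns^{k+1}}\Big).$$
Take $s\asymp(w/n)^{1/(k+2)}$.

In all cases $J=O(\log n)$. Choosing the best of these learners proves the upper bounds in Theorems 1 and 2.

**ARC.** Use fair coins to turn the two samples into $n$ independent draws from $D_{\mu,\nu}$. Set $\hat A=\frac12\operatorname{avg}_t(V_n(t)-\frac12)$. By (3), monotonicity of $V$ and Lemma 4, its bias for a fixed rounding is $O(s+e)$. Changing one draw changes $\hat A$ by at most $1/n$, so its variance is at most $1/n$ by the Efron–Stein inequality. The two choices for real data alone now give the upper bounds in Theorem 3. ∎

### A.4 A framework for the lower bounds

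A *switch system* is a finite set of labeled sites, with distributions $D_\theta$ indexed by $\theta\in[0,1]^N$. It contains $N$ disjoint *switches*. Switch $a$ consists of two class-0 sites at distance at most $\delta$, with masses $\theta_aq$ and $(1-\theta_a)q$. All other masses are fixed, and each class has mass $1/2$. Certain class-1 sites, called *probes*, have mass $q/2$. Sites may share a position. We let each sample reveal its site, which can only help the learner.

Write $V_\theta(t)=\mathsf{Racc}^*_{t/2}(D_\theta)$. For each $t\in[0,1]$ we require one of two alternatives. In the first, $V_\theta(t)$ does not depend on $\theta$, and we set $M_t=0$. In the second, the sites split into *guards*, *blocked sites* and $M_t\ge0$ disjoint pairs, each consisting of a switch site and a probe, so that:

- **(G1)** The conflicts among unblocked sites are exactly the pairs.
- **(G2)** Each blocked site is assigned to a guard with which it conflicts. For every $\theta$, each guard has at least the total mass of the sites assigned to it.

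By (G2), a separated set collects at most the total guard mass from the guards and blocked sites. It also contains at most one site of each pair. By (G1), taking all guards and the heavier site of each pair is therefore optimal. Thus
$$V_\theta(t)=(\text{an affine function of }\theta)+\frac q2\sum_{\text{pairs}}|\theta_a-\tfrac12|,\tag{8}$$
where $a$ is the switch involved in the pair. Put $\Phi=\int_0^1M_t\,dt$.

**Lemma 7.** *Suppose the sites of a switch system form a $k$-dimensional set.*

*(a) If $nq\le1/2$ and $Nq\delta\le w$, then $\mathsf{Reg}^*(n,w)\ge q\Phi/16$.*

*(b) For each integer $L\ge1$ there are $c_L,C_L>0$ with the following property. If $N(2nq)^{L+1}\le1/4$ and $\Phi\ge C_L\sqrt N$, then $\mathsf{Err}(n)\ge c_Lq\Phi$, even with $\nu$ known.*

*Proof.* (a) Take the proxy with all $\theta_a=1/2$. Every $D_\theta$ is within $\mathsf{cwd}$ distance $Nq\delta$ of it. Draw $\theta$ uniformly from $\{0,1\}^N$.

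At threshold $t$, the learner's excess error is at least the sum of its nonnegative losses on the pairs. A given switch is missed by the sample with probability at least $1/2$. Given such a sample, $\theta_a$ remains uniform. The learner then collects expected mass at most $q/2$ from the pair, while the heavier site has expected mass $3q/4$. The expected excess error is therefore at least $M_tq/8$. Integrate using $d\epsilon=dt/2$.

(b) The function $|x-\frac12|$ on $[0,1]$ is not a polynomial. By Hahn–Banach and Riesz representation, some signed measure annihilates all polynomials of degree at most $L$ but not this function. Normalize its positive and negative parts. This gives two probability measures with the same first $L$ moments, whose means of $|x-\frac12|$ differ by some $\gamma_L>0$. Use their $N$-fold products as priors on $\theta$.

Let $A(\theta)$ be the ARC of the two class conditionals of $D_\theta$. By (8), its prior means differ by $\Delta=\gamma_Lq\Phi/4$. Changing one $\theta_a$ changes $A$ by at most $q$, so its variance under either prior is at most $Nq^2$. For large $C_L$, Chebyshev's inequality puts $A$ strictly within $\Delta/4$ of its mean with probability at least $7/8$.

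The class-1 conditional $\nu$ is fixed. In a class-0 sample, merging the two sites of each switch gives data whose law does not depend on $\theta$. Given the merged data, each pattern at a switch hit $j$ times has probability $\mathbb E[\theta_a^i(1-\theta_a)^{j-i}]$ for some $i$. The priors agree on this when $j\le L$. Some switch is hit more than $L$ times with probability at most $N(2nq)^{L+1}$. So the two sample laws have total variation distance at most $1/4$.

Suppose an estimator had error below $\Delta/4$ with probability at least $7/8$ for every $\theta$. It would distinguish the priors with error probabilities summing to at most $1/2$. That sum must be at least $3/4$, a contradiction. Hence the worst-case expected error is at least $\Delta/32$. ∎

**Rescaling.** We build both systems in integer coordinates with a parameter $T$. Each has diameter $O(T)$ and, for every $r>0$, a cover by
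$$O\big(1+(T/r)^k\big)\text{ sets of diameter at most }r.\tag{9}$$
Translating and dividing by $CT$, for a large constant $C$, gives a $k$-dimensional subset of $\mathcal X$. Unused coordinates are set to zero.

### A.5 Proof of the lower bounds in Theorems 1 and 3(a)

**Sites.** Let $2\le p\le p'$ be integers with $p$ even. Put
$$T=pp',\qquad M=T^{k-1}p,\qquad q=\frac1{2MT},\qquad R=kT.$$
Choose a set $Z$ of $M$ integer vectors in $\mathbb R^{k+1}$ whose coordinates sum to zero and whose first $k$ coordinates lie in $[0,M^{1/k}]$. Let $\mathbf 1$ be the all-ones vector, and put $h_j=j(p+1)$ for $0\le j<p'$. For each $z\in Z$, place the following sites.

- Class-0 sites $z-i\mathbf 1$, for $0\le i\le p$. Those with $i<p$ form $p/2$ switches of consecutive sites. The site $i=p$, the *anchor*, has mass $(T-p/2)q$.
- Class-1 sites $z+(R+h)\mathbf 1$. At each $h=h_j$ there is a probe. At each $h=h_j+1$ there is a site of mass $(p-\frac12)q$.

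Each class has mass $Tq=1/(2M)$ on each line. The class-0 site $(z,i)$ and the class-1 site $(z',h)$ are at distance
$$R+h+i+\max_l(z_l'-z_l).$$
The last term is $0$ if $z=z'$ and at least $1$ otherwise.

**Thresholds.** For $t<R$ there are no conflicts. For $t\ge R+p'(p+1)$, all oppositely labeled sites on a line conflict, so $V_\theta(t)=1/2$. In the remaining case, write $\lfloor t\rfloor=R+h_j+i$ with $0\le i\le p$, and treat each line as follows.

- Block the class-0 sites of index below $i$, and assign them to the site at height $h_j+1$. Their mass is at most $pq/2\le(p-\frac12)q$.
- Block the class-1 sites below height $h_j$, and also the probe at $h_j$ if $i=p$. Assign them to the anchor. Their mass is at most $(T-p+\frac12)q\le(T-p/2)q$.
- If $i<p$, pair site $i$ with the probe at $h_j$.

All other sites are guards. The distance formula shows that each blocked site conflicts with its guard, so (G2) holds. Unblocked sites have index at least $i$ or height at least $h_j$, according to their class, which gives (G1). Thus $M_t=M$ on $T$ unit intervals.

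**Dimension.** The sites lie in at most $4p'$ translates of $Z$. For $r\le M^{1/k}$, they can be covered by $O(p'M/r^k)=O((T/r)^k)$ sets of diameter $r$. For larger $r$, they lie within $O(r)$ of a segment of length $O(T)$. So (9) holds. After rescaling,
$$\Phi\asymp M,\qquad q\Phi\asymp\frac1T,\qquad nq=\frac n{2T^kp},\qquad Nq\delta\le\frac p{4T^2}.$$

**Theorem 1.** Let $T$ be the least power of $4$ with $T\ge2/\Psi_1$. Let $p$ be the largest power of $2$ with $p\le\min\{\sqrt T,4wT^2\}$, and put $p'=T/p$. Then $2\le p\le p'$ and $Nq\delta\le w$. Also
$$T^kp\ge\min\{T^{k+1/2},\,2wT^{k+2}\}\ge n.$$
Lemma 7(a) gives $\mathsf{Reg}^*(n,w)\ge c\Psi_1$. For $n=0$, use $\sqrt w$ in place of $\Psi_1$.

**Theorem 3(a).** Let $T$ be the least power of $4$ with $T^{k+1/2}\ge n^{1+\eta}$, and take $p=p'=\sqrt T$. Then $2nq\le n^{-\eta}$, $N=T^k/2$ and $\Phi\asymp T^{k-1/2}\gg\sqrt N$. For large $n$, Lemma 7(b) applies with a fixed $L=L(\eta)$. It gives error at least $c/T\ge n^{-1/(k+1/2)-\eta}$. ∎

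### A.6 Proof of the lower bounds in Theorems 2 and 3(b)

Assume $0<\eta<1/2$. Constants in this section depend on $k$ and $\eta$.

**Matchings.** Behrend (1946) proved that $\{0,\dots,Q-1\}$ has a subset of size $Q^{1-o(1)}$ with no nontrivial three-term arithmetic progression. Its $k$-th Cartesian power $W$ also has none. Put $\kappa=3Q$, and fix $Q$ so large that $Q|W|\ge\kappa^{k+1-\eta}$.

Let $T=\kappa^\ell$ with $\ell\ge1$, and let $\Sigma=\{0,\dots,\kappa-1\}^k$. There are $T^k$ *words* $a=(a_0,\dots,a_{\ell-1})\in\Sigma^\ell$. Write $a_i(1)$ for the first coordinate of $a_i$, and $e_1$ for the first unit vector. Define
$$F(a)=\sum_ia_i(1)\kappa^i,\qquad c(a,b)=2F(a)-F(b)+\max_i\kappa^{i+1}\mathbf 1[b_i-a_i\notin W].$$
For a digit $x<Q$, put
$$U_x=\{xe_1+y:y\in W\},\qquad U'_x=\{xe_1+2y:y\in W\}.$$
For $Q\le x<\kappa$, let both sets be empty. For $0\le\tau<T$ with base-$\kappa$ digits $\tau_i$, put $U(\tau)=\prod_iU_{\tau_i}$ and $U'(\tau)=\prod_iU'_{\tau_i}$.

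**Lemma 8.** *The pairs in $U(\tau)\times U'(\tau)$ with $c(a,b)\le\tau$ form a perfect matching.*

*Proof.* Write $a_i=\tau_ie_1+y_i$ and $b_i=\tau_ie_1+2y_i'$. Then
$$2F(a)-F(b)=\tau+2\sum_i\big(y_i(1)-y_i'(1)\big)\kappa^i .$$
If $y=y'$, then $c(a,b)=\tau$. Otherwise, let $i$ be the largest index with $y_i\ne y_i'$. The displayed quantity exceeds $\tau-\kappa^{i+1}$. Since $W$ has no progression, $b_i-a_i=2y_i'-y_i\notin W$. Hence $c(a,b)>\tau$. ∎

**Sites.** Put $q=1/(8\ell T^{k+1})$. Each class has three groups of sites.

- Each word gives a class-0 switch, with a *live* site and a *dead* site. It also gives a class-1 probe.
- For $0\le\tau<T$ and $0\le i<\ell$, there are *selectors* $\alpha^0_{\tau,i}$ and $\alpha^1_{\tau,i}$, one in each class. Each has mass $qT^k$, for a total of $1/8$ per class.
- *Anchors* $\alpha^0_*$ and $\alpha^1_*$ carry the remaining mass, which is at least $1/4$ each.

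Assign the following costs to oppositely labeled pairs.

| | probe $b$ | $\alpha^1_{\tau,i}$ | $\alpha^1_*$ |
|---|---|---|---|
| site of switch $a$ | $c(a,b)$ | $\tau+\mathbf 1[\text{live},\ a_i\in U_{\tau_i}]$ | $T$ |
| $\alpha^0_{\tau,i}$ | $\tau+\mathbf 1[b_i\in U'_{\tau_i}]$ | $T$ | $\tau+1$ |
| $\alpha^0_*$ | $T$ | $\tau+1$ | $T$ |

**Coordinates.** Each entry has the form $\max_j(f_j-g_j)$, where $f_j$ depends on the row site, $g_j$ depends on the column site, and $|f_j|,|g_j|\le3T$. The entries $T$ and $\tau+1$ need one index each, with one of $f,g$ equal to zero.

For $c(a,b)$, use indices $(i,u)$ with $i<\ell$ and $u\in\Sigma$, and set
$$f=2F(a)+\kappa^{i+1}\mathbf 1[a_i=u],\qquad g=F(b)+\kappa^{i+1}\mathbf 1[b_i-u\in W].$$
For the two remaining entries, use indices $(i',x)$ with $i'<\ell$ and $x<\kappa$. Set, respectively,
$$f=\mathbf 1[\text{live},\ a_{i'}\in U_x],\qquad g=-\tau+\mathbf 1[(i',x)\ne(i,\tau_i)],$$
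$$f=\tau-\mathbf 1[(i',x)\ne(i,\tau_i)],\qquad g=-\mathbf 1[b_{i'}\in U'_x].$$

Let $R=6T$. Give each index of each entry its own coordinate. It equals $R/2+f_j$ on the row group, $-R/2+g_j$ on the column group, and $0$ elsewhere. Add one coordinate equal to $R/2$ on class 0 and $-R/2$ on class 1.

For oppositely labeled sites, coordinates belonging to other entries differ by at most $R$. Their distance is therefore $R+\max\{\text{cost},0\}$. The two sites of a switch are at distance at most $1$. The number of coordinates is $\ell\kappa^k+2\ell\kappa+7=O(\log T)$.

**Thresholds.** For $t<R$ there are no conflicts. For $t\ge R+T$, each anchor conflicts with the entire opposite class. The other sites have total mass at most $1/2$, so $V_\theta(t)=1/2$.

Now let $\lfloor t\rfloor=R+\tau$ with $0\le\tau<T$. The conflicts are the pairs of cost at most $\tau$.

- The guards are the anchors and the selectors whose first index is at least $\tau$.
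- The other selectors are blocked and assigned to the opposite anchor.
- The dead sites, the live sites outside $U(\tau)$ and the probes outside $U'(\tau)$ are blocked. Each conflicts with some opposite selector whose first index is $\tau$, and is assigned to it. One selector has at least the mass of all switches, or of all probes.

This verifies (G2). By the table, no guard conflicts with an unblocked site, so Lemma 8 gives (G1). We have $M_t=|W|^\ell$ for $Q^\ell$ values of $\tau$.

**Dimension.** For $0\le j\le\ell$, partition each of the six groups according to the digits of the word, or of $\tau$, in positions at least $j$. This gives at most $6(T/\kappa^j)^k$ parts. The coordinate formulas show that each part has diameter at most $3\kappa^j$. There are at most $7T^k$ sites in total, which handles $r<3$. So (9) holds. After rescaling,
$$N=T^k,\qquad Nq\delta\le T^{-2},\qquad\Phi\ge cT^{k-\eta},\qquad q\Phi\ge cT^{-1-\eta}/\ell .$$

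**Theorem 2.** If $w\le n^{-2/k}$, Theorem 1 already gives the lower bound $c\sqrt w$. Otherwise, take the least $T=\kappa^\ell$ with $T\ge1/\Psi_2$. Then $T\le\kappa n^{1/k}$, so $O(\log n)$ coordinates suffice. Also $nq\le1/8$ and $Nq\delta\le w$. Lemma 7(a) gives
$$\mathsf{Reg}^*(n,w)\ge cT^{-1-\eta}/\ell\ge c'n^{-\eta}\Psi_2 .$$

**Theorem 3(b).** Take the least $T=\kappa^\ell$ with $T^{k+1}\ge n^{1+\eta}$. Again $O(\log n)$ coordinates suffice. We have $2nq\le n^{-\eta}$ and $\Phi\gg\sqrt N$. For large $n$, Lemma 7(b) with a fixed $L=L(\eta)$ gives
$$\mathsf{Err}(n)\ge c\,n^{-(1+\eta)^2/(k+1)}/\log n\ge n^{-1/(k+1)-\eta}.\qquad∎$$
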